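# A short proof of the quadratic-time Lagrangian bound for mixed-model material placement

Claude

*Autonomous unpublished manuscript*

**Abstract**
At a moving assembly line, the placement of material boxes determines how far a worker has to walk. Sedding (2024) minimizes this walking time over a mix of product models. His main result is that a Lagrangian relaxation of the problem can be solved, for any given nonnegative multipliers, in quadratic time. We give a short, self-contained proof of this theorem. It rests on one linear identity, which yields both a lower bound and a feasible solution that attains it. The proof also repairs a recurrence in the published argument. As a supplement, a standard tree structure lowers the effort to $\mathcal O(n\log n)$ arithmetic operations for $n$ jobs. We also reprove strong NP-hardness, with the slopes as part of the input, by one reduction that covers every number of models.

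**Keywords** Scheduling · Moving assembly line · Walking time · Material placement · Lagrangian relaxation

## 1 Introduction

A workpiece on a moving assembly line travels past the boxes that hold its parts. The time to fetch a part thus depends on when it is needed, and each walk delays all later operations. Klampfl et al. (2006) take this movement into account when optimizing a workcell layout. Sedding (2020a) describes the walking time by a V-shaped function and optimizes the box sequence for a single product.

Sedding (2024) extends this to several product models; preliminary versions are Sedding (2020b, Chapter 6) and Sedding (2021). His branch and bound search relies on a Lagrangian problem that is solvable in $\mathcal O(n^2)$ time (his Theorem 2). That problem splits into a box part and a walking time part. The box part is settled by the rule of Smith (1956). The walking time part holds the difficulty, since each variable is bounded from above by a maximum of two affine functions, so that the feasible set is in general not convex.

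The only earlier argument that we know of is Sedding's. It fixes the index at which the maximum switches from one function to the other and introduces slack factors. It then normalizes the index in two steps and determines the factors by an induction on an optimal solution (his Properties 2 and 3, Corollary 1, and Lemmas 2 and 3).

This paper contributes the following:

- We replace that chain by a single lemma, whose proof compares coefficients and reads off signs (Sect. 4.4). It needs no slack factors and no normalization, and it never asks whether a given switching index is feasible. This proves Theorem 2 for all instances, partial solutions, and nonnegative multipliers.
- We show that the published recurrence can miss the optimum (Remark 2). The theorem itself is unaffected.
- We reduce the number of operations to $\mathcal O(n\log n)$ (Sect. 4.5).
- We prove strong NP-hardness, Sedding's Theorem 1, without referring the single-model case to earlier work (Sect. 3).

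The proof of Theorem 2 consists of Sects. 4.1–4.4 and uses none of the other results.

The relaxation, its separation, the switching index, and the idea of setting each walking time to zero or to its upper bound in a backward pass are due to Sedding (2024). Pricing the constraints of a triangular linear program one after another is classical, cf. Dantzig (1955). What we add is that the same prices bound the nonconvex problem from both sides.

## 2 Modeling

We use the model of Sedding (2024). Runtimes count arithmetic operations and comparisons.

**Definition 1** An instance of $\mathscr Pm$ consists of the following rational data:

- slopes $0\le a\le 1$ and $b\ge0$,
- a set $I$ of $m$ product models, with rates $r_i\ge0$ that sum to one,
- for each $i\in I$, a fixed job sequence $(i,1),\dots,(i,n_i)$; together these form the set $J$ of $n$ jobs,
- for each job, an assembly time $\ell_{i,j}\ge0$ and a positive integer box width $w_{i,j}$,
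- an interval $[V,W)$ of length $\sum_J w_{i,j}$.

A *box placement* assigns positions $\pi_{i,j}$ such that the intervals $[\pi_{i,j},\pi_{i,j}+w_{i,j})$ partition $[V,W)$. It determines start times $t_{i,j}$ and walking times $\omega_{i,j}$ through

$$t_{i,j}=\sum_{k<j}(\ell_{i,k}+\omega_{i,k}),\tag{1}$$

$$\omega_{i,j}=\max\{a(\pi_{i,j}-t_{i,j}),\ b(t_{i,j}-\pi_{i,j})\}.\tag{2}$$

**Definition 2** (Problem $\mathscr Pm$) Find a box placement that minimizes $\phi=\sum_{(i,j)\in J}r_i(\ell_{i,j}+\omega_{i,j})$.

**Definition 3** A *partial solution* fixes the positions of some boxes so that they fill an initial interval $[V,F)$. The other boxes are *open* and have to fill $[F,W)$. The case $F=V$, with no fixed box, is included.

## 3 Computational complexity

We reduce from the following problem, which is NP-complete in the strong sense (Garey and Johnson, 1975).

**Definition 4** (3-Partition) Given positive integers $B,x_1,\dots,x_{3z}$ with $B/4<x_j<B/2$ and $\sum_j x_j=zB$, decide whether the $x_j$ can be split into $z$ parts, each of sum $B$.

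With small equal slopes, $\mathscr Pm$ is close to total earliness and tardiness scheduling, whose strong NP-hardness is due to Wan and Yuan (2013). We borrow the known device of letting many small jobs act as one heavy separator, cf. Kellerer et al. (1999). No result of these two papers is used.

**Theorem 1** *For each $m\ge1$, problem $\mathscr Pm$, with the slopes as part of the input, is NP-hard in the strong sense.*

***Proof*** We may assume $3z\ge m$, as instances with bounded $z$ are easy. Let $M=13z^2B$ and $K=2zM$.

Model 1 begins with $z$ groups $k=0,\dots,z-1$ of $M$ *marker* jobs each. A marker has width 1. Its assembly time is $1+BK$ if it is the last of its group, and 1 otherwise. Each $x_j$ gives an *element* job of width $Kx_j$ and assembly time 0. Of these, $m-1$ form one model each, and the others are appended to model 1.

Let $V=0$, so that $W=zM+zBK$ is also the total assembly time. Set $r_i=1/m$ and $a=b=1/(n(W+1))$. Then

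$$\phi=(W+aS)/m\quad\text{with}\quad S=\sum_J|t_{i,j}-\pi_{i,j}|.$$

We ask for a placement with $S\le6z^2BK$. The number of jobs and all numerators and denominators, including those of the threshold for $\phi$, are polynomial in $z$ and $B$.

In any placement, walking delays each start by at most 1. Indeed, by induction, each earlier job starts in $[0,W+1]$ and thus walks for at most $1/n$. Number the markers $h=0,\dots,zM-1$. Without walking, marker $h$ of group $k$ would start at $kBK+h$. Hence it actually starts in $[kBK,\ kBK+zM]$.

Suppose that a partition exists. Place the groups, in job order, alternately with the parts, beginning with group 0. Marker $h$ then has its box at $kBK+h$, so no marker walks. Thus $S\le3z(W+1)\le6z^2BK$.

Suppose that no partition exists, and take any placement. List the $x_j$ in the order of their boxes. For some $k\in\{1,\dots,z-1\}$, the value $kB$ is not a prefix sum of this list. Every marker's box position lies in $[\sigma K,\ \sigma K+zM]$ for some prefix sum $\sigma\ge0$. So each marker of group $k$ adds at least $K-zM=K/2$ to $S$, and $S\ge MK/2>6z^2BK$. □

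***Remark 1*** For $m\ge2$, the reduction in Sedding (2024) is shorter and admits any fixed positive slopes. For $m=1$, it refers to Sedding (2020a).

## 4 Lower bound

Fix an instance and a partial solution.

### 4.1 Walking time range

Every box position lies in $[V,W-1]$. Hence (2) implies

$$0\le\omega_{i,j}\le u(t_{i,j}),\qquad\text{where}\quad u(t)=\max\{a(W-1-t),\ b(t-V)\}.\tag{3}$$

As $V\le W-1$, we have $u(t)\ge0$ for all $t$.

### 4.2 Lagrangian relaxation

Equation (2) bounds $\omega_{i,j}$ from below by two terms. The relaxation drops (2) and moves these two inequalities into the objective, with multipliers $L=(\lambda_{i,j},\lambda'_{i,j})_{(i,j)\in J}\ge0$:

$$\phi_{\rm Lagr}=\sum_J\Big[r_i(\ell_{i,j}+\omega_{i,j})+\lambda_{i,j}\big(a(\pi_{i,j}-t_{i,j})-\omega_{i,j}\big)+\lambda'_{i,j}\big(b(t_{i,j}-\pi_{i,j})-\omega_{i,j}\big)\Big].$$

The *Lagrangian problem* of Sedding (2024, Sect. 5.2) asks for the minimum $\phi^*_{\rm Lagr}(L)$ of this function. It ranges over all placements that complete the partial solution and all $\omega$ that satisfy (1) and (3). This is a lower bound on $\phi$ for every completion, since the true walking times are feasible and make the multiplier terms nonpositive.

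Define the constants

$$\mu_{i,j}=a\lambda_{i,j}-b\lambda'_{i,j},\qquad\zeta_{i,j}=r_i-\sum_{k>j}\mu_{i,k},\qquad\theta_{i,j}=\zeta_{i,j}-\lambda_{i,j}-\lambda'_{i,j}.$$

Inserting (1) gives

$$\phi_{\rm Lagr}=\sum_J\zeta_{i,j}\ell_{i,j}+\underbrace{\sum_J\mu_{i,j}\pi_{i,j}}_{\Pi}+\sum_{i\in I}\underbrace{\sum_j\theta_{i,j}\omega_{i,j}}_{\Omega_i}.\tag{4}$$

No constraint links positions to walking times, or the walking times of two models. Therefore, $\Pi$ and each $\Omega_i$ can be minimized separately.

### 4.3 Optimizing box position values

**Lemma 1** (Smith, 1956) *Placing the open boxes in nonincreasing order of $\mu_{i,j}/w_{i,j}$ minimizes $\Pi$.*

***Proof*** Let box $x$ directly precede box $y$. Swapping them changes $\Pi$ by $\mu_xw_y-\mu_yw_x$, which is nonpositive if $\mu_x/w_x\le\mu_y/w_y$. Such swaps turn any order into the sorted one. □

### 4.4 Optimizing walking time values

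Fix a model, omit its index, and let $N$ be its number of jobs. We minimize $\Omega=\sum_j\theta_j\omega_j$ subject to (1) and (3).

For $\kappa\in\{0,\dots,N\}$, select one of the two terms of $u(t_j)$ for each job:

$$h_j=\begin{cases}a(W-1-t_j),&j\le\kappa,\\ b(t_j-V),&j>\kappa.\end{cases}$$

By (1), we can write $h_j=d_j+c_j\sum_{k<j}\omega_k$. Here $d_j$ is the value of $h_j$ at $\omega=0$, and $c_j$ is $-a$ for $j\le\kappa$ and $b$ otherwise. For $j=N,\dots,1$, compute

$$g_j=\theta_j+\sum_{k>j:\ g_k<0}c_kg_k,\qquad\text{and then}\qquad D_\kappa=\sum_{j:\ g_j<0}d_jg_j.\tag{5}$$

These numbers depend on $\kappa$ but not on $\omega$. Finally, define a solution $\omega^\kappa$ by setting, for $j=1,\dots,N$ in turn, $\omega_j=u(t_j)$ if $g_j<0$, and $\omega_j=0$ otherwise. It is feasible because $u\ge0$.

**Lemma 2** *If $\kappa$ minimizes $D_\kappa$, then $\omega^\kappa$ minimizes $\Omega$, and the minimum is $D_\kappa$.*

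***Proof*** For every $\kappa$ and every $\omega$,

$$\Omega(\omega)=D_\kappa+\sum_{j:\ g_j\ge0}g_j\,\omega_j+\sum_{j:\ g_j<0}|g_j|\,(h_j-\omega_j).\tag{6}$$

Indeed, by (5), the constants on the right cancel, and the coefficient of $\omega_j$ is $g_j-\sum_{k>j:\,g_k<0}c_kg_k=\theta_j$.

At $\omega^\kappa$, the first sum in (6) vanishes. The second is nonpositive, as $h_j\le u(t_j)=\omega_j$ in each of its terms. Hence $\Omega(\omega^\kappa)\le D_\kappa$ for *every* $\kappa$.

Now let $\omega$ be any feasible solution. Its start times are nondecreasing, so the jobs with $a(W-1-t_j)>b(t_j-V)$ form an initial segment $1,\dots,\kappa$, possibly empty. For this $\kappa$, we have $h_j=u(t_j)$ for all $j$, and (3) makes both sums in (6) nonnegative. Hence $\Omega(\omega)\ge D_\kappa$ for *some* $\kappa$.

The two inequalities prove the claim. □

**Theorem 2** *For any instance, partial solution, and multipliers $L\ge0$, the value $\phi^*_{\rm Lagr}(L)$ and an optimal solution of the Lagrangian problem can be computed in $\mathcal O(n^2)$ time.*

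***Proof*** With running sums, the constants in (4) take $\mathcal O(n)$ time, and each $D_\kappa$ or $\omega^\kappa$ of model $i$ takes $\mathcal O(n_i)$ time. Lemma 2 thus minimizes $\Omega_i$ in $\mathcal O(n_i^2)$ time. Lemma 1 minimizes $\Pi$ by sorting. The total is $\mathcal O(n\log n+\sum_i n_i^2)\subseteq\mathcal O(n^2)$. □

***Remark 2*** Recurrence (13) of Sedding (2024), as printed, sums the original coefficients $\theta_k$ where (5) sums the updated coefficients $g_k$. This omits the influence that one walking time has on another through a third.

For an example, take one model with three jobs of unit width and zero assembly time. Let $a=0$, $b=1$, $V=-1$, $\lambda=(0,1,\frac53)$, and $\lambda'=0$. Then $u(t)=t+1$ for $t\ge0$, and $\theta=(1,0,-\frac23)$.

For $\kappa=0$, the printed test for job 1 gives $1+0-\frac23>0$ and sets $\omega_1=0$. Each $\kappa\ge1$ forces $\omega_1=0$ as well. This entails $\omega_3\le2$ and $\Omega\ge-\frac43$. In contrast, (5) with $\kappa=0$ gives $g=(-\frac13,-\frac23,-\frac23)$ and the feasible solution $\omega=(1,2,4)$, with $\Omega=-\frac53$.

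### 4.5 Faster evaluation

The $N+1$ runs of (5) can share their work. We use a balanced tree with deferred updates, a standard technique; see Carlson and Eppstein (2005) for related trees that store piecewise-linear functions.

**Corollary 1** *The time bound in Theorem 2 can be lowered to $\mathcal O(n\log n)$.*

***Proof*** It suffices to find all $D_\kappa$ of one model in $\mathcal O(N\log N)$ time. For each $\kappa$, keep the two running sums of (5) as a pair $(p,D)$, initially $(0,0)$. Step $j=N,\dots,1$ performs

$$(p,D)\leftarrow(p,D)+\min\{\theta_j+p,\ 0\}\cdot(c_j,d_j).$$

The new $p$ is nondecreasing in the old $p$, because $c_j\ge-1$. It is nonincreasing in $c_j$, and $c_j$ is nonincreasing in $\kappa$. By induction, $p$ is always nondecreasing in $\kappa$.

Hence the indices $\kappa$ with $\theta_j+p<0$ form a prefix, and only their pairs change. Split this prefix into the intervals with $\kappa<j$ and with $\kappa\ge j$. On each of them, the step applies one common affine map to all pairs.

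Store the pairs in the leaves of a balanced binary tree, ordered by $\kappa$. Each node holds the pair of its rightmost leaf and an affine map that is pending for its descendants. A pending map is passed to the children, in constant time, whenever the node is traversed.

One descent finds the end of the prefix. An interval is updated by applying the map to the $\mathcal O(\log N)$ subtree roots that cover it and refreshing their ancestors. Thus each step takes $\mathcal O(\log N)$ time, and a final traversal outputs all $D_\kappa$. □

## 5 Conclusion

The nonconvex part of Sedding's Lagrangian problem is solved by identity (6). Every switching index provides a feasible solution of value at most $D_\kappa$, and every feasible solution has value at least $D_\kappa$ for its own switching index. The quadratic time bound follows at once. Whether the $\mathcal O(n\log n)$ variant pays off at practical instance sizes remains to be tested.
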